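\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}

\title{A Square-Root Law for the Communication Cost\\ of Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two machines receive labeled examples of $b$ bits each and want to PAC learn a class of $2^c$ hypotheses despite malicious errors. Known general protocols send examples, and spend about $cb$ bits in the worst case. We show that the worst-case communication complexity at constant error is $c\sqrt b$, up to powers of $\log b$. The protocol works for every class and every distribution. It also gives the agnostic guarantee $\opt+\epsilon$, and for small classes its entire transcript is shorter than one example. The lower bound allows arbitrary output classifiers and unlimited rounds and samples, and it holds already at noise rate $b^{-1/2}$. Without noise, $c$ bits suffice in the same model, so the price of robustness is a factor of about $\sqrt b$. We also give protocols whose cost is sublinear in $b$ for any fixed number of machines.
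\end{abstract}

\section{Introduction}
When training data sit on several machines, bandwidth can be scarcer than examples. Feng \cite{feng} asked how much more the machines must communicate once an adversary corrupts a fraction $\lambda$ of their data. The motivating case has the positive examples on one machine and the negative examples on another.

That paper leaves two basic questions open. First, does robustness really cost communication? The lower bounds stated there depend on the noise only through a factor $1/(1-\lambda)$, so they do not separate noisy from noiseless learning. Second, must the machines pay for the full length of the examples? For halfspaces in $\mathbb R^p$, the protocol in \cite{feng} uses about $p^2$ bits while the lower bound is about $p$. The gap is the length of one example.

We answer both questions for two machines, in the worst case over classes of a given size. Robustness is polynomially expensive, and its price is the \emph{square root} of the length of an example.

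\subsection{Our Contributions}
Suppose that an example has $b$ bits and that the class has at most $2^c$ members.

We give a two-machine protocol that reaches error $\opt+\epsilon$ on arbitrary data with $O(c\sqrt b\,\epsilon^{-2}\log(b/\epsilon))$ bits (Theorem~\ref{thm:agnostic}). Under malicious noise of rate at most $\epsilon/10$, it yields error $\epsilon$ with polynomially many samples, and its communication depends only polylogarithmically on $1/\epsilon$ (Theorem~\ref{thm:malicious}).

We prove a lower bound of $\Omega(c\sqrt b/\log^3 b)$ bits at any noise rate $\lambda\ge b^{-1/2}$ (Theorem~\ref{thm:lower}). It holds in the motivating case above. The two bounds match up to powers of $\log b$, whereas noiseless learning needs at most $c$ bits.

As an application, halfspaces in $\mathbb R^p$ with inverse-polynomial margin can be learned under malicious noise with $\tilde O(p^{3/2})$ bits (Corollary~\ref{cor:half}). For any fixed number of machines and constant $\epsilon$, we obtain cost $\tilde O(c\min\{b^{2/3},\sqrt{cb}\})$ (Theorem~\ref{thm:k}).

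Our protocols are improper: the output need not belong to the class. We make no claim of computational efficiency.

\subsection{Related Works}
Balcan \emph{et al.} \cite{bbfm} and Daum\'e \emph{et al.} \cite{dpsv} showed that distributed boosting learns a class of VC-dimension $d$ by sending $O(d\log(1/\epsilon))$ examples. Noise-tolerant protocols appear in \cite{bbfm,cbc,fmm}, and Kane \emph{et al.} \cite{klmy} developed a theory in which sending an example has unit cost. Measured in bits, these general protocols are linear in $b$. Our bound improves on $db$ whenever $c\ll d\sqrt b$, and in particular when $c=\tilde O(d)$. For halfspaces over a finite domain $\cX\subset\mathbb R^p$, Braverman \emph{et al.} \cite{bkms} showed that classifying a noiseless sample exactly takes $\tilde\Theta(p\log|\cX|)$ bits in the worst case. Dagan \emph{et al.} \cite{dks} showed that one-way protocols which must output a halfspace need $\Omega(p^2)$ bits, even at margin $\Theta(p^{-1/2})$. To our knowledge, no earlier robust protocol for general classes has cost polynomial in $c$ and sublinear in $b$.

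Our protocol uses three known tools. The first is multiplicative weights driven by the exponential mechanism \cite{mt,hr,hlm}, from differential privacy, where the expression $c\sqrt b$ appears as a sample size. The second is the sampling protocol of Braverman and Rao \cite{br}; see also \cite{bbcr} on compression and \cite{mmprtv} on the link between privacy and information cost. The third is boosting with a quadratic potential \cite{ttv,hkrr}, with the sign of the current predictor as an extra test \cite{kk,feldman}. What is new is that the cost of compressing the first process is charged to the progress of the third.

Our lower bound builds on the analysis of the gap-$\ell_\infty$ problem by Bar-Yossef \emph{et al.} \cite{bjks}, and on strong data processing as used in distributed estimation \cite{zdjw,bgmnw}. An improper learner need not identify the target, so an additional argument is needed to rule out arbitrary classifiers.

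\section{Problem Setup and Preliminaries}
\paragraph{Robust PAC Learning} Let $b\ge2$ and $c\ge1$ be integers. Let $\cX$ be a domain with $|\cX|\le2^b$, and let $\cH\subseteq\{\pm1\}^{\cX}$ satisfy $|\cH|\le2^c$. There is an unknown target $h^*\in\cH$, and machines $A$ and $B$ have unknown distributions $D_A$ and $D_B$ on $\cX$. Each machine calls its own oracle. A call draws $x$ from that machine's distribution and returns $(x,h^*(x))$. Independently with probability $\lambda$, however, an adversary substitutes any labeled example \cite{kl}. The error of a classifier $f$ is
\[
e(f)=\Pr_{x\sim(D_A+D_B)/2}[f(x)\ne h^*(x)].
\]

\paragraph{Communication Protocols and Complexity} Protocols may use public randomness and any number of rounds. Their cost is the worst-case number of bits sent; oracle calls and computation are free. We write $R_{\epsilon,\lambda}(\cH)$ for the least cost of a protocol in which $A$ outputs some $f:\cX\to\{\pm1\}$ with $e(f)\le\epsilon$, with probability at least $4/5$. We write $R_{\epsilon,\lambda}(c,b)$ for the maximum over all $\cX$ and $\cH$ as above.

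\paragraph{Distributed Risk Minimization} Our upper bounds go through a problem with no assumption on the labels. Each machine knows a nonnegative measure on $\cX\times\{\pm1\}$, such as a weighted sample, and these measures sum to a probability distribution. We write $\err(f)$ for the error under this distribution and set $\opt=\min_{h\in\cH}\err(h)$. With two machines, $A$ knows $P$ and $B$ knows $Q$.

We put $\cG=\cH\cup(-\cH)$ and $\sign(0)=1$. Divergences and mutual information are in nats.

\section{Main Results on Distributed Robust PAC Learning}
This section states the results and describes the protocols. All proofs are in the appendix.

\subsection{The Noiseless Baseline}
Without noise, a machine can trust every label that its own data imply. The following observation is the idea behind the parity protocol of \cite{bbfm}.

\begin{proposition}\label{prop:clean}
$R_{\epsilon,0}(c,b)\le c$ for every $\epsilon>0$.
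\end{proposition}

This protocol may need exponentially many samples for general classes. For the class in the next theorem it needs only $O(cb/\epsilon)$.

\subsection{Lower Bound for $2$-Machine Communication}
\begin{theorem}[Communication Complexity Lower Bound]\label{thm:lower}
Let $b$ be sufficiently large and $\log_2b\le c\le2^{b/2}$. There is a class $\cH$ with $|\cH|\le2^c$, on a domain of size at most $2^b$, such that for all $\epsilon\le1/4$ and $\lambda\ge b^{-1/2}$,
\[
R_{\epsilon,\lambda}(\cH)=\Omega\!\left(\frac{c\sqrt b}{\log^3b}\right).
\]
This holds even if both oracles return i.i.d.\ examples, $A$ sees only positive labels, and $B$ sees only negative labels.
\end{theorem}

The hard instance has about $c/\log b$ blocks. In each block, the two machines have product distributions on about $b$ bits. Their biases differ by about $1/L$ in every coordinate except one, which determines the label. The machines can search for that coordinate, at a cost of about $b/L^2$ bits per block. They can also combine many small differences into a classifier, at a cost of about $L^2$ bits per block. The proof shows that no strategy does much better than these two, and takes $L\approx b^{1/4}$.

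\subsection{A Communication-Efficient Protocol: Compressed Boosting}
Machine $A$ can describe its distribution well enough for learning by naming about $b$ hypotheses, one for each step of multiplicative weights. Sent directly, the names cost $cb$ bits. Instead, $B$ uses its own data to predict them, and $A$ pays only for the error in this prediction.

The key fact is that a bad prediction is useful. If a name costs $c\gamma$ bits, the machines obtain a hypothesis whose correlation with the residual of their common predictor is about $\gamma$ or more. A boosting step then lowers the squared loss by about $\gamma^2$. The loss is bounded, so $\sum\gamma^2=O(1)$, and over $b$ steps $c\sum\gamma=O(c\sqrt b)$. When $c<\sqrt b$, a typical name costs less than one bit, so we send names in batches.

Algorithm~\ref{alg:probe} handles one batch. Its inputs are as follows.
\begin{itemize}
\item Both machines know a distribution $\nu$ with full support on a finite set $Z$. They also know tests $\phi_h:Z\to[-1,1]$ for $h\in\cG$, with $\phi_{-h}=-\phi_h$.
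\item $A$ knows a distribution $P$ on $Z$, and hence the vector $u(h)=\E_P\phi_h$.
\item $B$ knows a vector $v\in\mathbb R^{\cG}$ with $v(-h)=-v(h)$, which is its guess for $u$.
\end{itemize}
The parameters are a batch size $n$, a step size $\eta\in(0,1)$, and a failure probability $\delta\le1/2$. Put $\beta=(c+1)/\eta$. For $w\in\{u,v\}$ define distributions on $\cG$ and on $Z$ by
\[
\pi_{w,\nu}(h)\propto\exp\big(\beta(w(h)-\E_\nu\phi_h)\big),\qquad \nu^h(z)\propto\nu(z)e^{\eta\phi_h(z)}.
\]
Let $\Lambda_w$ be the law of $(h_1,\dots,h_n)$ when $\nu_0=\nu$, $h_s\sim\pi_{w,\nu_{s-1}}$ and $\nu_s=\nu_{s-1}^{h_s}$. To \emph{transmit a sample of $\mu$ against $\mu'$} means to run the protocol of \cite{br} (Lemma~\ref{lem:br}), where the sender knows $\mu$ and the receiver knows $\mu'$.

\begin{algorithm}[ht]
\caption{\textsc{Probe}}\label{alg:probe}
\begin{algorithmic}
\STATE $A$ transmits a sample $(h_1,\dots,h_n)$ of $\Lambda_u$ against $\Lambda_v$. Both compute $\nu_1,\dots,\nu_n$.
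\STATE Choose $s\in[n]$ uniformly with fresh public coins.
\STATE $B$ transmits a sample $h'$ of $\pi_{v,\nu_{s-1}}$ against $\pi_{u,\nu_{s-1}}$.
\STATE \textbf{Output:} the hypotheses $h=h_s$ and $h'$, and the new state $\nu_n$.
\end{algorithmic}
\end{algorithm}

We analyze the \emph{ideal execution}, in which the receiver's output after each transmission is replaced by the sender's.

\begin{lemma}[Cost and Progress of a Probe]\label{lem:probe}
Let $\Delta=u-v$ and $\gamma=\big(\E[\Delta(h)^2+\Delta(h')^2]\big)^{1/2}$. In the ideal execution, \textsc{Probe} sends $O(n\min\{\beta\gamma,\beta^2\gamma^2\}+\log(1/\delta))$ bits in expectation, and
\[
\|\Delta\|_\infty\le4\eta+\gamma+\frac2{n\eta}\,\E\big[\KL(P\|\nu)-\KL(P\|\nu_n)\big].
\]
\end{lemma}

Algorithm~\ref{alg:boost} alternates probes with boosting steps. It takes $Z=(\cX\times\{\pm1\})\cup\{\bot\}$. Machine $A$ makes $P$ a probability distribution by putting the missing mass on $\bot$, where all tests vanish. The tests change from phase to phase but $P$ does not, so the state $\nu$ is never reset.

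\begin{algorithm}[ht]
\caption{Compressed Boosting}\label{alg:boost}
\begin{algorithmic}
\STATE \textbf{Parameters:} $\eta=\epsilon/1000$, $n=\lceil\sqrt b/c\rceil$, $N=\lceil b/(n\eta^2)\rceil$, $\delta=1/(100N)$.
\STATE \textbf{Initialization:} $g_1\equiv0$, and $\nu$ is uniform on $Z$.
\FOR{$j=1,\dots,N$}
\STATE Let $f_j=\sign(g_j)$ and $G_j(f)=\frac12\E_{P+Q}[(y-g_j(x))f(x)]$.
\STATE Run \textsc{Probe} with $\phi_h(x,y)=\frac12(y-g_j(x))h(x)$ and $v(h)=-\sum_zQ(z)\phi_h(z)$. Obtain $h,h'$ and update $\nu$.
\STATE Estimate $G_j(h)$, $G_j(h')$, $G_j(f_j)$ and $\err(f_j)$: each machine sends its own contribution, rounded to the nearest multiple of $1/N$.
\STATE Choose $f\in\{h,h',f_j\}$ whose estimate $\alpha$ of $G_j(f)$ is largest in absolute value.
\STATE Let $g_{j+1}$ be $g_j+2\alpha f$, clipped to $[-1,1]$.
\ENDFOR
\STATE \textbf{Output:} the $f_j$ with the least estimated error.
\end{algorithmic}
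\end{algorithm}

\begin{theorem}[Agnostic Upper Bound]\label{thm:agnostic}
For every class $\cH$ and $0<\epsilon\le1/2$, there is a protocol of cost
\[
O\big(c\sqrt b\,\epsilon^{-2}\log(b/\epsilon)\big)
\]
with the following guarantee for all $P,Q$. With probability at least $0.9$, both machines output the same classifier $f$, and $\err(f)\le\opt+\epsilon$.
\end{theorem}

Using this protocol as a weak learner improves the dependence on $\epsilon$ under malicious noise.

\begin{theorem}[Upper Bound under Malicious Noise]\label{thm:malicious}
For $0<\epsilon\le1/4$ and $\lambda\le\epsilon/10$,
\[
R_{\epsilon,\lambda}(c,b)=O\big(c\sqrt b\,\log b\,\log(1/\epsilon)+\log^3(cb/\epsilon)\big).
\]
Each machine draws $\tilde O(cb/\epsilon)$ examples, and on success both hold the output.
\end{theorem}

\begin{corollary}[The Square-Root Law]
Fix $0<\epsilon\le1/4$. For all large $b$, $\log_2b\le c\le2^{b/2}$ and $b^{-1/2}\le\lambda\le\epsilon/10$,
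\[
\Omega\big(c\sqrt b/\log^3b\big)\le R_{\epsilon,\lambda}(c,b)\le O\big(c\sqrt b\log b\big),
\qquad\text{while}\qquad R_{\epsilon,0}(c,b)\le c.
\]
\end{corollary}

Now suppose that the clean examples lie in the unit ball of $\mathbb R^p$ and satisfy $y\langle w,x\rangle\ge\tau$ for some unit vector $w$. Round all examples and weight vectors to a $(\tau/3)$-net of the ball. This changes a clean inner product by at most $2\tau/3$, so it preserves the clean labels. Theorem~\ref{thm:malicious} then applies with $b,c=O(p\log(2/\tau))$.

\begin{corollary}\label{cor:half}
Two machines can learn halfspaces in $\mathbb R^p$ with margin $\tau$ to error $\epsilon$, under malicious noise of rate $\epsilon/10$, with $\tilde O\big((p\log(2/\tau))^{3/2}\big)\cdot\log^3(1/\epsilon)$ bits.
\end{corollary}

\subsection{Upper Bound for $k$-Machine Communication}
In the message-passing model, a third machine cannot decode a message that was compressed against $B$'s data. The hypotheses used for boosting must therefore be sent in full. Larger batches keep their number small.

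\begin{theorem}[Upper Bound for $k$ Machines]\label{thm:k}
For $k$ machines, the guarantee of Theorem~\ref{thm:agnostic} can be achieved, with all machines holding the output, at cost
\[
O\big(k^6\epsilon^{-2}\,c\,\min\{b^{2/3},\sqrt{cb}\}\,\log(kb/\epsilon)\big).
\]
\end{theorem}

\section{Conclusions}
We determined the worst-case communication complexity of two-machine robust PAC learning at constant error, up to powers of $\log b$. A vanishing rate of malicious errors raises it from $c$ to about $c\sqrt b$, and arbitrary labels raise it no further. Three questions remain open. For three or more machines, our bounds match only when $c$ is polylogarithmic in $b$. We have no matching lower bound for halfspaces. Finally, it would be useful to know which classes admit a square-root protocol that runs in polynomial time.

\appendix
\section{Proofs of Main Results}
\subsection{Tools}
\begin{lemma}[{\cite[Theorem 2.1]{br}}]\label{lem:br}
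Suppose that a sender knows a distribution $\mu$ and a receiver knows a distribution $\mu'$ on the same finite set. Let $\delta\le1/2$. There is a public-coin protocol with expected communication $O(\KL(\mu\|\mu')+\log(1/\delta))$ in which the sender outputs an exact sample of $\mu$, and the receiver outputs the same element with probability at least $1-\delta$.
\end{lemma}

Let $d_H(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. Total variation distance is at most $d_H$ and at most $\sqrt{\KL/2}$, and $d_H^2\le\KL\le\chi^2$. If $W_1,\dots,W_m$ are independent, then $\sum_iI(W_i;Y)\le I(W_1,\dots,W_m;Y)$.

\begin{lemma}[Pythagorean Property, \cite{bjks}]\label{lem:pyth}
Let $\Gamma_{st}$, for $s,t\in\{0,1\}$, be probability distributions with $\sqrt{\Gamma_{st}}=a_sb_t$ for nonnegative functions $a_s,b_t$. Then $d_H^2(\Gamma_{00},\Gamma_{10})\le2d_H^2(\Gamma_{00},\Gamma_{11})$.
\end{lemma}
\begin{proof}
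Summing over outcomes,
\[
d_H^2(\Gamma_{00},\Gamma_{10})+d_H^2(\Gamma_{01},\Gamma_{11})=4-2\sum a_0a_1(b_0^2+b_1^2)\le4-4\sum a_0a_1b_0b_1,
\]
and the right side equals $2d_H^2(\Gamma_{00},\Gamma_{11})$.
\end{proof}

The next lemma is the regret bound for follow-the-regularized-leader with the entropy regularizer \cite[Section 2.5]{ss}.

\begin{lemma}\label{lem:ftrl}
Let $\mathcal W$ be a closed convex set of distributions on a finite set $S$ that contains the uniform distribution $U$. Let $\ell_1,\dots,\ell_T\in[0,1]^S$ and $\alpha>0$. Let $w_t$ minimize $\alpha\sum_{t'<t}\langle w,\ell_{t'}\rangle+\KL(w\|U)$ over $\mathcal W$. Then every $w\in\mathcal W$ satisfies $\sum_t\langle w_t-w,\ell_t\rangle\le\KL(w\|U)/\alpha+\alpha T$.
\end{lemma}

\subsection{Proof of the Noiseless Baseline, Proposition~\ref{prop:clean}}
Machine $B$ draws $O(c/\epsilon)$ examples and sends the index of a consistent $h_B\in\cH$. With probability at least $0.9$, its error on $D_B$ is at most $\epsilon$. Machine $A$ draws $m$ examples. Call $x$ \emph{settled} if all hypotheses consistent with these examples agree on $x$. Machine $A$ predicts the agreed label on settled points, which is correct, and uses $h_B$ elsewhere.

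A new example can be unsettled by its predecessors at most $|\cX|$ times, and the unsettled mass never increases. So the expected unsettled $D_A$-mass after $m$ examples is at most $|\cX|/m$. By Markov's inequality, $m=\lceil10|\cX|/\epsilon\rceil$ suffices. For the class in the next subsection, each unsettled example eliminates one of the $rq\le cb$ cells as a candidate, so $|\cX|$ can be replaced by $cb$. \qed

\subsection{Proof of the Communication Complexity Lower Bound, Theorem~\ref{thm:lower}}
\paragraph{The class.} Put $q=\lfloor b/2\rfloor$, $r=\lfloor c/\log_2b\rfloor$ and $L=\lceil4b^{1/4}\rceil$. Let $\cX=[r]\times\{0,1\}^q$. For $J\in[q]^r$ let $h_J(u,x)=2x_{J_u}-1$. There are $q^r\le2^c$ hypotheses, and $|\cX|\le2^b$. We call $u\in[r]$ a \emph{block} and $(u,j)\in[r]\times[q]$ a \emph{cell}.

\paragraph{A path of biases.} Define
\[
t_i=\sin^2\frac{\pi i}{2L}\quad(1\le i\le L-1),\qquad s_i=\frac{t_i+t_{i+1}}2\quad(1\le i\le L-2).
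\]
View $t_1,s_1,t_2,\dots,s_{L-2},t_{L-1}$ as a path, and write its edges as pairs $(s,t)$. Let $m_i=\min\{i,L-1-i\}$ and $W=\sum_{i=1}^{L-2}1/m_i=O(\log L)$. To draw a \emph{random edge}, choose $s_i$ with probability $1/(Wm_i)$, and then choose $t$ uniformly from $\{t_i,t_{i+1}\}$.

Let $\rho(e,x)$ be the probability that the random edge is $e=(s,t)$ and that a bit with mean $t$ then equals $x$. Since $\sin(\pi y/2)\ge y$ on $[0,1]$, both edges at $s_i$ satisfy $\min\{t,1-t\}\ge(m_i/L)^2$. Hence $\rho(e,x)\ge m_i/(2WL^2)$, and for each $x\in\{0,1\}$,
\begin{equation}\label{eq:res}
\sum_e\frac1{\rho(e,x)}\le\mathcal R:=4W^2L^2.
\end{equation}

\paragraph{The input distribution.} Choose $J$ uniformly. Call the cells $(u,J_u)$ \emph{planted} and the others \emph{null}. Every cell $z$ gets a pair $(\theta^A_z,\theta^B_z)$. Planted cells get $(s_{L-2},t_1)$, and null cells get independent random edges $E_z$.

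The oracle of $A$ picks a uniform block $u$, draws independent bits with means $\theta^A_{u,1},\dots,\theta^A_{u,q}$, and returns the label $+1$. The oracle of $B$ does the same with $\theta^B$ and the label $-1$. Let $D_A$ and $D_B$ be these distributions conditioned on the planted bit being $1$ and $0$, respectively. They are labeled correctly by $h_J$. Each conditioning removes mass at most $\sin^2(\pi/L)\le10/L^2\le\lambda$. So both oracles are valid malicious oracles of rate $\lambda$.

Suppose that a protocol of cost $C$ learns this class. Give $\theta^A$ to $A$ and $\theta^B$ to $B$, so that they can simulate their oracles. The expected error is at most $\frac45\cdot\frac14+\frac15=0.4$. By averaging we may fix all random coins. The protocol is then deterministic, with transcript $\Pi$, and its output $f$ is a function of $(\theta^A,\Pi)$.

For $a\in\{0,1\}$, let \emph{experiment $a$} add a test bit $\xi_z$ to each cell. Planted cells get $\xi_z=a$, and null cells get independent bits with means $\theta^B_z$. Let $\xi_u$ be the vector of test bits in block $u$, and let $F_u$ be the indicator of $f(u,\xi_u)=1$. Put $p_a=\E F_U$, where $U$ is a uniform block. Then $p_0$ is the probability that $f$ accepts a fresh example from $D_B$. Let $p_+$ be the probability that $f$ accepts a fresh example from $D_A$. The expected error is $(1-p_++p_0)/2$, so
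\begin{equation}\label{eq:gap}
p_+-p_0\ge0.2.
\end{equation}
We bound $|p_+-p_1|$ and $|p_1-p_0|$ in turn.

\paragraph{Step 1: the null coordinates do not help.} Work in experiment $1$ and condition on $(J,\theta^A)$. The null values $\theta^B_z$ are independent, and each is uniform on two values whose average is $\theta^A_z$. So the test bits are independent, and $(U,\xi_U)$ has law $D_A$.

Consider a null cell with $\theta^A_z=s_i$, and put $\omega=\pi/(2L)$. We have
\[
t_{i+1}-t_i=\sin((2i+1)\omega)\sin\omega,\qquad 1-2s_i=\cos((2i+1)\omega)\cos\omega .
\]
Thus $(t_{i+1}-t_i)^2\le4s_i(1-s_i)\sin^2\omega$. Suppose that the law of $\theta^B_z$ moves from uniform to $(\frac{1-\zeta}2,\frac{1+\zeta}2)$. Its divergence from uniform is at least $\zeta^2/2$. The $\chi^2$-divergence of the new law of $\xi_z$ from the old one is
\[
\frac{\zeta^2(t_{i+1}-t_i)^2}{4s_i(1-s_i)}\le\zeta^2\omega^2.
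\]
So every Markov chain $Y\to\theta^B_z\to\xi_z$ satisfies $I(\xi_z;Y)\le2\omega^2I(\theta^B_z;Y)$. Order the null cells. Since $\xi_{<z}$ is generated from $\theta^B_{<z}$ by independent noise,
\[
I(\xi;\Pi)=\sum_zI(\xi_z;\Pi,\xi_{<z})\le\sum_zI(\xi_z;\Pi,\theta^B_{<z})\le2\omega^2\sum_zI(\theta^B_z;\Pi,\theta^B_{<z})=2\omega^2I(\theta^B;\Pi).
\]
Hence $\sum_uI(\xi_u;\Pi)\le2\omega^2C$. Replacing the joint law of $(\xi_u,\Pi)$ by the product of its marginals turns $p_1$ into $p_+$. Pinsker's inequality, averaged over $u$ and $(J,\theta^A)$, gives
\begin{equation}\label{eq:step1}
|p_+-p_1|\le\omega\sqrt{C/r}.
\end{equation}

\paragraph{Step 2: a second planted cell goes unnoticed.} Work in experiment $a$. Let $\hat\Pi=(\Pi,F_1,\dots,F_r)$. This is the transcript of a protocol of cost $C+r$ in which $A$ also holds all test bits. For each null cell $z$, let $V_z$ be a uniformly random endpoint of $E_z$. Given $J$ and all pairs $(V_z,\xi_z)$, the edges are independent. Therefore their conditional mutual informations with $\hat\Pi$ sum to at most $C+r$.

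Now let $z$ be a uniformly random null cell, and let $U$ be its block. Let $K$ consist of $J$, $z$, and the pairs $(V_{z'},\xi_{z'})$ for all other null cells $z'$. Since $K$ is independent of $(E_z,V_z,\xi_z)$,
\begin{equation}\label{eq:iota}
I(E_z;K,\hat\Pi\mid V_z,\xi_z)\le\iota:=\frac{C+r}{r(q-1)}.
\end{equation}
Let $\Gamma(s,t,x)$ be the law of $(K,\hat\Pi)$ when $(\theta^A_z,\theta^B_z,\xi_z)$ is overwritten by $(s,t,x)$. Here $(s,t)$ need not be an edge. Let $p_a(s,t,x)$ be the resulting value of $\E F_U$.

Fix $x\in\{0,1\}$. For an interior vertex $v$ of the path, with edges $e$ and $e'$, put
\[
\rho_v=\min\{\rho(e,x),\rho(e',x)\},\qquad d_v=d_H\big(\Gamma(e,x),\Gamma(e',x)\big).
\]
Let $\bar\Gamma$ be the law of $(K,\hat\Pi)$ given $(V_z,\xi_z)=(v,x)$. The contribution of this event to the left side of \eqref{eq:iota} is
\[
\tfrac12\rho(e,x)\KL(\Gamma(e,x)\|\bar\Gamma)+\tfrac12\rho(e',x)\KL(\Gamma(e',x)\|\bar\Gamma)\ge\tfrac14\rho_vd_v^2.
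\]
So $\sum_v\rho_vd_v^2\le4\iota$. Also $\sum_v1/\rho_v\le2\mathcal R$ by \eqref{eq:res}. The triangle inequality along the path and Cauchy--Schwarz give
\[
d_H^2\big(\Gamma(s_1,t_1,x),\Gamma(s_{L-2},t_{L-1},x)\big)\le\Big(\sum_vd_v\Big)^2\le8\iota\mathcal R.
\]
Given $K$, one of the two biases is fixed in every other null cell, so the remaining inputs of the two machines are independent. By the rectangle property of protocols, each probability in $\Gamma(s,t,x)$ is a factor depending on $(s,x)$ times a factor depending on $t$. Lemma~\ref{lem:pyth} now yields
\begin{equation}\label{eq:z}
|p_a(s_{L-2},t_1,x)-p_a(s_1,t_1,x)|\le4\sqrt{\iota\mathcal R}.
\end{equation}

Next fix $J$ and $U$. The pairs $(E_{z'},\xi_{z'})$ in the $q-1$ null cells of block $U$ are independent. Their centered conditional expectations of $F_U$ are therefore orthogonal, and
\[
\sum_{z'}\mathrm{Var}\big(\E[F_U\mid E_{z'},\xi_{z'}]\big)\le\mathrm{Var}(F_U)\le\tfrac14.
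\]
In each variance keep only the term for the value $(s_1,t_1,x)$. It has probability at least $1/\mathcal R$ by \eqref{eq:res}. Averaging and Jensen's inequality give
\[
|p_a(s_1,t_1,x)-p_a|^2\le\frac{\mathcal R}{4(q-1)}\le\iota\mathcal R.
\]
Together with \eqref{eq:z}, this shows that for all $a,x\in\{0,1\}$,
\begin{equation}\label{eq:step2}
|p_a(s_{L-2},t_1,x)-p_a|\le5\sqrt{\iota\mathcal R}.
\end{equation}

\paragraph{Step 3: exchanging the two planted cells.} We claim that $p_0(s_{L-2},t_1,1)=p_1(s_{L-2},t_1,0)$. In both experiments, block $U$ has two cells with biases $(s_{L-2},t_1)$ at uniformly random distinct positions, one with test bit $0$ and one with test bit $1$. Everything else has the same law, except for test bits outside block $U$, which do not affect $F_U$. This proves the claim, and \eqref{eq:step2} gives $|p_1-p_0|\le10\sqrt{\iota\mathcal R}$.

Combining this with \eqref{eq:gap} and \eqref{eq:step1},
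\[
0.2\le\omega\sqrt{C/r}+10\sqrt{\iota\mathcal R}=O\!\left(\log b\cdot\sqrt{\frac{C/r+1}{\sqrt b}}\right).
\]
For large $b$, this forces $C=\Omega(r\sqrt b/\log^2b)=\Omega(c\sqrt b/\log^3b)$. \qed

\subsection{Proof of the Cost and Progress of a Probe, Lemma~\ref{lem:probe}}
Fix a state $\nu$, and abbreviate $\pi_{u,\nu},\pi_{v,\nu}$ to $\pi_u,\pi_v$. Define
\[
\sigma(\nu)^2=\E_{\pi_u}\Delta^2+\E_{\pi_v}\Delta^2,\qquad S(\nu)=\KL(\pi_u\|\pi_v)+\KL(\pi_v\|\pi_u).
\]
Then $\gamma^2=\E\,\sigma(\nu_{s-1})^2$.

\paragraph{Cost.} The function $\ln(\pi_u/\pi_v)$ equals $\beta\Delta$ plus a constant. So $S=\beta\sum_h(\pi_u-\pi_v)\Delta$, and Cauchy--Schwarz gives
\[
S^2\le\beta^2\sigma^2\sum_h\frac{(\pi_u-\pi_v)^2}{\pi_u+\pi_v}\le\beta^2\sigma^2\min\{2,S/2\}.
\]
The last step uses $(x-y)\ln(x/y)\ge2(x-y)^2/(x+y)$. Hence $S\le\min\{\sqrt2\beta\sigma,\beta^2\sigma^2\}$, and
\[
\E\,S(\nu_{s-1})\le\min\{\sqrt2\beta\gamma,\beta^2\gamma^2\}.
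\]
By the chain rule, $\KL(\Lambda_u\|\Lambda_v)\le n\,\E\,S(\nu_{s-1})$. The second transmission has expected divergence at most $\E\,S(\nu_{s-1})$. Lemma~\ref{lem:br} gives the stated cost.

\paragraph{Progress.} For $w\in\{u,v\}$ let $d_w(\nu)=\max_h(w(h)-\E_\nu\phi_h)$. By the symmetry $h\mapsto-h$, this is also the maximum absolute value. For any scores $a(h)$ and $\pi\propto e^{\beta a}$, the sum of $\beta\E_\pi a$ and the entropy of $\pi$ equals $\ln\sum_he^{\beta a(h)}\ge\beta\max a$. Since $\ln|\cG|\le\beta\eta$,
\begin{equation}\label{eq:gibbs}
\E_{h\sim\pi_w}[w(h)-\E_\nu\phi_h]\ge d_w-\eta.
\end{equation}
Taking $w=v=u-\Delta$ gives $d_v\le d_u+\sigma+\eta$. Therefore
\begin{equation}\label{eq:delta}
\|\Delta\|_\infty\le d_u+d_v\le2d_u+\sigma+\eta.
\end{equation}
By Hoeffding's lemma,
\[
\KL(P\|\nu)-\KL(P\|\nu^h)=\eta u(h)-\ln\E_\nu e^{\eta\phi_h}\ge\eta\big(u(h)-\E_\nu\phi_h\big)-\eta^2/2.
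\]
By \eqref{eq:gibbs}, the mean of the right side under $\pi_u$ is at least $\eta(d_u-3\eta/2)$. Summing over the $n$ steps,
\[
\E\,d_u(\nu_{s-1})\le\frac{3\eta}2+\frac1{n\eta}\E\big[\KL(P\|\nu_0)-\KL(P\|\nu_n)\big].
\]
Averaging \eqref{eq:delta} over the state $\nu_{s-1}$ completes the proof. \qed

\subsection{Proof of the Agnostic Upper Bound, Theorem~\ref{thm:agnostic}}
Consider the ideal execution of Algorithm~\ref{alg:boost}. In phase $j$, the vector $\Delta_j=u-v$ is the restriction of $G_j$ to $\cG$. Let $\gamma_j$ be the quantity in Lemma~\ref{lem:probe}, conditioned on the earlier phases. Let $M_j\le1$ be the largest of $|G_j(h)|$, $|G_j(h')|$ and $|G_j(f_j)|$. Since $n\le b$, we have $\eta^{-2}\le N\le2b/(n\eta^2)$.

\paragraph{The potential.} Let $\Phi_j=\frac14\E(y-g_j(x))^2$, so that $\Phi_1=1/4$. Clipping cannot increase the loss, so
\[
\Phi_{j+1}\le\Phi_j-2\alpha G_j(f)+\alpha^2=\Phi_j-G_j(f)^2+(\alpha-G_j(f))^2.
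\]
All estimates are accurate to within $1/N$. Thus $|G_j(f)|\ge M_j-2/N$, and so $G_j(f)^2\ge M_j^2-4/N$. Hence $\Phi_{j+1}\le\Phi_j-M_j^2+5/N$, which gives
\begin{equation}\label{eq:energy}
\sum_jM_j^2\le6,\qquad\sum_j\E\gamma_j^2\le12,\qquad\sum_j\E\gamma_j\le\sqrt{12N}.
\end{equation}

\paragraph{Accuracy.} Sum the inequality of Lemma~\ref{lem:probe} over the phases. The divergences telescope to at most $\ln|Z|\le2b$, so
\begin{equation}\label{eq:avg}
\frac1N\sum_j\E\|\Delta_j\|_\infty\le4\eta+\sqrt{12/N}+\frac{4b}{Nn\eta}\le12\eta.
\end{equation}
For $h\in\cH$ we have $g_jh\le|g_j|=g_jf_j$ pointwise. Therefore
\begin{equation}\label{eq:excess}
\err(f_j)-\err(h)=\tfrac12\E[y(h-f_j)]\le G_j(h)-G_j(f_j)\le\|\Delta_j\|_\infty+M_j.
\end{equation}
The right side is nonnegative. By \eqref{eq:energy} and \eqref{eq:avg}, its average over $j$ has expectation at most $15\eta$. So with probability at least $0.97$, some $j$ has $\err(f_j)\le\opt+500\eta=\opt+\epsilon/2$. The final selection loses at most $2/N\le\epsilon/2$.

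\paragraph{Cost.} By Lemma~\ref{lem:probe} and \eqref{eq:energy}, the expected number of bits is
\begin{equation}\label{eq:cost}
O\big(n\min\{\beta\sqrt N,\beta^2\}+N\log N\big).
\end{equation}
If $n=1$, then $\beta\sqrt N=O(c\sqrt b/\eta^2)$. Otherwise $n\le2\sqrt b/c$, and $n\beta^2=O(c\sqrt b/\eta^2)$. In both cases $N\le2c\sqrt b/\eta^2$ and $\log N=O(\log(b/\epsilon))$.

Abort the protocol if it exceeds $100$ times this bound on the expected cost. With the same coins, the real and ideal executions agree except with probability $2N\delta=0.02$. The total failure probability is at most $0.03+0.01+0.02<0.1$. \qed

\subsection{Proof of the Upper Bound under Malicious Noise, Theorem~\ref{thm:malicious}}
We use smooth boosting, as in \cite{bhk,cbc}. Each machine draws $m$ examples, with $m$ fixed below. Since $\lambda\le\epsilon/10$, a Chernoff bound shows that with probability $0.98$ at most an $\epsilon/8$ fraction of the $2m$ examples is corrupted. Let $\mathcal W$ be the set of distributions on these examples whose density with respect to uniform is at most $2/\epsilon$. Then $h^*$ has error at most $1/4$ under every $w\in\mathcal W$.

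Run $T=\lfloor144\ln(2/\epsilon)\rfloor+1$ rounds. Round $t$ produces a common classifier, and $\ell_t(i)$ indicates that it is correct on example $i$. Define $w_t$ as in Lemma~\ref{lem:ftrl} with $\alpha=1/12$. By symmetry and strict convexity, $w_t(i)$ is determined by the count $\sum_{t'<t}\ell_{t'}(i)$ and the histogram of these counts. The machines exchange histograms with $O(T\log m)$ bits, so each knows the weights of its own examples.

In round $t$ they repeat the following trial until it is accepted. They run Theorem~\ref{thm:agnostic} on $w_t$ with accuracy $1/50$. They compare their outputs with a public hash of $\lceil\log_2(1000T)\rceil$ bits, and estimate the error to within $0.01$. They accept if the hashes agree and the estimate is at most $0.3$. Each trial is accepted with probability at least $0.9$.

Allow $20T$ trials in total. These run out with probability at most $0.06$, by Markov's inequality. A false hash match occurs with probability at most $0.02$. Otherwise $\langle w_t,\ell_t\rangle\ge2/3$ for all $t$.

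The output is the majority vote. Suppose that it errs on at least an $\epsilon/2$ fraction of the sample. The uniform distribution $w$ on its mistakes lies in $\mathcal W$ and has $\sum_t\langle w,\ell_t\rangle\le T/2$. Lemma~\ref{lem:ftrl} gives $T/6\le12\ln(2/\epsilon)+T/12$, contrary to the choice of $T$. So the output errs on less than a $5\epsilon/8$ fraction of the sample as it was before corruption.

Each weak classifier is specified by $O(b)$ updates of $O(c+\log b)$ bits. The output therefore belongs to a fixed family $\mathcal F$ with $\ln|\mathcal F|=O(Tb(c+\log b))$. The uncorrupted examples are independent. So a fixed $f$ with $e(f)>\epsilon$ errs on less than a $5\epsilon/8$ fraction of them with probability $e^{-\Omega(\epsilon m)}$. Take $m$ to be a large constant times $Tb(c+\log b)/\epsilon$. A union bound over $\mathcal F$ then adds at most $0.02$ to the failure probability, which stays below $1/5$.

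The total cost is $O\big(T(c\sqrt b\log b+\log T)+T^2\log m\big)$, as claimed. \qed

\subsection{Proof of the Upper Bound for $k$ Machines, Theorem~\ref{thm:k}}
Let $I=[k]\times\{\pm1\}$. For $i=(a,y)\in I$, let $\mu_i$ be the measure on $\cX$ that machine $a$ holds with label $y$. These measures define a random pair $(x,\mathbf i)$. The machines maintain a common map $\psi$ from $\cX$ to distributions on $I$, initially uniform. The predictor is $g=\sum_{(a,y)}y\,\psi_{(a,y)}$.

For each of the $k^2$ pairs of a positive index $i$ and a negative index $i'$, put
\[
G^{ii'}(f)=\sum_x\big(\mu_i(x)\psi_{i'}(x)-\mu_{i'}(x)\psi_i(x)\big)f(x).
\]
The positive entries of $\psi$ sum to $(1+g)/2$, and the negative entries sum to $(1-g)/2$. Hence
\begin{equation}\label{eq:pairs}
\sum_{i,i'}G^{ii'}(f)=\tfrac12\E[(y-g(x))f(x)].
\end{equation}

Set $\eta=\epsilon/(1000k^2)$, $N=\lceil b/(n\eta^2)\rceil$ and $\delta=1/(100k^2N)$, with $n\le b$ chosen below. In each of $N$ phases, every pair runs \textsc{Probe} with its own persistent state on $Z=\cX\cup\{\bot\}$. The owner of $i$ plays $A$, with the measure $\mu_i$ padded at $\bot$ and the tests $\phi_h=\psi_{i'}h$. The owner of $i'$ plays $B$, with $v(h)=\sum_x\mu_{i'}(x)\psi_i(x)h(x)$. One machine may play both roles. The vector $\Delta$ of this pair is the restriction of $G^{ii'}$ to $\cG$.

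Each pair reports $h$ and $h'$ to machine $1$, together with estimates of $G^{ii'}$ at $h$, $h'$ and $\sign(g)$, accurate to within $1/N$. Machine $1$ also obtains $\err(\sign(g))$ to within $1/N$. It selects the triple $(i,i',f)$ whose estimate $\alpha$ is largest in absolute value, and sends the triple and $\alpha$ to everyone. Each machine replaces $\psi(x)$ by the Euclidean projection of $\psi(x)+\alpha w(x)$ onto the simplex, where
\[
w(x)=f(x)\big(\psi_{i'}(x)\mathbf e_i-\psi_i(x)\mathbf e_{i'}\big)
\]
and $\mathbf e_i$ denotes a standard basis vector. At the end, machine $1$ announces the phase with the least estimated error.

Use the potential $\Phi=\E\|\mathbf e_{\mathbf i}-\psi(x)\|_2^2$, which starts below $1$. We have
\[
\|w(x)\|_2\le1,\qquad\langle\psi(x),w(x)\rangle=0,\qquad\E\langle\mathbf e_{\mathbf i},w(x)\rangle=G^{ii'}(f).
\]
So a phase changes $\Phi$ by at most $-2\alpha G^{ii'}(f)+\alpha^2$. As before, \eqref{eq:energy} holds for every pair, with $M_j$ now the maximum over all $3k^2$ candidates. Hence \eqref{eq:avg} holds for every pair.

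By \eqref{eq:pairs}, the argument for \eqref{eq:excess} bounds the excess error in phase $j$ by the sum of $\|\Delta_j\|_\infty+M_j$ over the pairs. The average of this bound over $j$ has expectation at most $15k^2\eta$. The accuracy and the failure probability now follow as in Theorem~\ref{thm:agnostic}.

Adding the reports and announcements to \eqref{eq:cost}, the expected cost is
\[
O\Big(k^2\big(n\min\{\beta\sqrt N,\beta^2\}+N(c+\log N)\big)\Big).
\]
If $c\ge b^{1/3}$, take $n=\lceil b^{1/3}\rceil$ and use the first term of the minimum. Otherwise take $n=\lceil\sqrt{b/c}\,\rceil$ and use the second. The cost is $O(k^2\eta^{-2}c\min\{b^{2/3},\sqrt{cb}\}\log N)$, which is the stated bound. \qed

\end{document}
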